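# Alternating real and imaginary inexact solves for complex symmetric linear systems is optimal for small inner tolerances and not for large ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatpour, Hezari and Salkuyeh proposed the inexact GSOR (IGSOR) method for $(W+iT)z=b$, with $W$ symmetric positive definite and $T$ symmetric. It corrects the real and imaginary parts in turn by inexact real solves with $W$. We ask how far it can be improved when $\rho(W^{-1}T)\le\rho$ and each solve has relative error at most $\varepsilon$ in the energy norm. We consider all deterministic methods that form their right-hand sides and approximations from the linear spans generated by earlier solves. They may be adaptive and may mix real and imaginary parts. Among the methods that alternate, the best worst-case convergence factor is an explicit number $R(\rho,\varepsilon)<1$, attained by a short recurrence. Our main result is that no method in the whole class beats $R$ when $\varepsilon\le\varepsilon_0(\rho)$, where $\varepsilon_0(\rho)>0$ is not explicit. In contrast, for every $\rho>0$ and every $\varepsilon\in(3-2\sqrt2,1)$, a method whose corrections rotate in the complex plane beats every alternating method. An explicit lower bound valid for all tolerances is also given.

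**Keywords:** Complex symmetric systems, inexact algorithm, GSOR method, lower bound, optimal convergence factor.

**AMS Subject Classification:** 65F10, 65Y20.

## 1 Introduction

This paper concerns the system
$$Az=b,\qquad A=W+iT,\quad z=x+iy,\quad b=f+ig, \tag{1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite, and the spectral radius of $W^{-1}T$ is at most a known number $\rho>0$. Its real form is
$$Wx-Ty=f,\qquad Tx+Wy=g. \tag{2}$$
Many methods reduce (1) to real positive definite systems [1, 2]. With exact solves, the GSOR method of Salkuyeh et al. [15] has the optimal convergence factor $r^2$, where
$$r=\frac{\rho}{1+\sqrt{1+\rho^2}}.$$
If $T$ is positive semidefinite, the preconditioner of Hezari et al. [9] leads to $\rho=1$ and $r^2\approx0.172$. Edalatpour et al. [4] introduced the following variant and proved that it converges for a sufficiently small inner tolerance.

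**The IGSOR iteration method**

*Given $\beta>0$, repeat the following two steps.*

1. *Solve $Ws\approx\beta(f-Wx+Ty)$ and set $x:=x+s$.*
2. *Solve $Ws\approx\beta(g-Tx-Wy)$ and set $y:=y+s$.*

Both steps use the same matrix on the same space. An inner solve could therefore be spent on any real combination of the two residuals. Our question is whether the alternation in IGSOR is the right way to spend these solves.

Fix $0<\varepsilon<1$. An *inner solve* with right-hand side $q\in\mathbb R^n$ returns any $s\in\mathbb R^n$ such that
$$\|q-Ws\|_{W^{-1}}\le\varepsilon\|q\|_{W^{-1}}, \tag{3}$$
where $\|u\|_M^2=u^*Mu$. The left-hand side is the error norm minimized by CG and PCG.

**A real inexact method**

*Let $P_k=\operatorname{span}\{s_0,\dots,s_{k-1}\}$. For $k=0,1,\dots$, choose*
$$q_k\in\operatorname{span}\{f,g\}+WP_k+TP_k$$
*and obtain $s_k$ from an inner solve. The approximation after $k$ solves is a vector $z_k\in P_k+iP_k$. All choices may be arbitrary deterministic functions of $\rho,\varepsilon,f,g$ and the vectors $s_j,Ws_j,Ts_j$ obtained so far.*

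Let $\mathcal X$ and $\mathcal Y$ be the spans of the answers obtained so far with even and odd index, respectively. We call the method *alternating* if
$$q_{2j}\in\operatorname{span}\{f\}+W\mathcal X+T\mathcal Y,\qquad q_{2j+1}\in\operatorname{span}\{g\}+T\mathcal X+W\mathcal Y,\qquad z_k\in\mathcal X+i\mathcal Y.$$
This includes IGSOR started from zero, with any relaxation parameters and any momentum terms.

Let $z^*=A^{-1}b$. Let $\mathcal E_k$ be the infimum, over all real inexact methods, of the supremum of $\|z^*-z_k\|_W/\|z^*\|_W$ over all systems (1) of all orders and all answers satisfying (3). Put
$$R_*=\limsup_{k\to\infty}\mathcal E_{2k}^{1/k},$$
and define $R_{\rm alt}$ in the same way using alternating methods. Both factors refer to two solves, as in one IGSOR iteration. Finally, set
$$w=\frac{1-\varepsilon}{2\sqrt\varepsilon},\qquad a=\min\{1,w\},$$
and define $v>0$ and $R$ by
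$$w^2-v^2=\rho\Big(a+\frac{w^2}{a}\Big)v,\qquad R=\big(\sqrt{1+v^2}-v\big)^2. \tag{4}$$
Then $\varepsilon<R<1$, and $w<1$ exactly when $\varepsilon>3-2\sqrt2$. We prove the following.

- For all $\rho$ and $\varepsilon$, we have $R_{\rm alt}=R$ and $R_*\ge(r^2+\varepsilon)/(1+\varepsilon r^2)$.
- For each $\rho$ there is $\varepsilon_0(\rho)>0$ such that $R_*=R$ whenever $\varepsilon\le\varepsilon_0(\rho)$. The proof gives no numerical value for $\varepsilon_0$.
- For each $\rho$ and each $\varepsilon>3-2\sqrt2$, we have $R_*<R$.

The closest earlier work analyses particular outer iterations. Golub and Overton [5] treated inexact Chebyshev and Richardson methods, including the skew-symmetric case to which (2) belongs. Golub and Ye [6] and Notay [14] treated inexact and flexible CG. Knyazev and Lashuk [10] constructed variable preconditioners that slow flexible CG down to steepest descent. Güttel and Nyman obtained a sharp residual bound for flexible GMRES in terms of the inner tolerance [7], and a bound with a reference preconditioner for small tolerances [8]. The lower bounds for classes of algorithms in [3, 16] count exact products rather than inexact solves. Our alternating class resembles the asymmetric Krylov class of [16].

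Several of our tools are borrowed. Building a hard problem while the method runs is the resisting oracle of Nemirovsky and Yudin [12], and Toeplitz examples with geometric solutions are classical [13]. Relative errors are treated as quadratic constraints in [11], and optimal iterations are related to analytic interpolation in [17].

In the proofs we multiply unknowns by $W^{1/2}$ and right-hand sides by $W^{-1/2}$. Thus $W=I$ and $T=\rho S$ with $\|S\|\le1$. We write $H^2$ for the space of vector power series with square-summable coefficients, and put
$$J(\zeta)=\tfrac12(\zeta^{-1}+\zeta),\qquad \sigma(\zeta)=\tfrac12(\zeta^{-1}-\zeta).$$
The map $J$ takes the circles $|\zeta|^2=\varepsilon$ and $|\zeta|^2=R$ onto the ellipses with foci $\pm1$ and minor semi-axes $w$ and $v$. Also,
$$1-R=2v\sqrt R,\qquad (R-\varepsilon)(1-\varepsilon R)=4\varepsilon R(w^2-v^2). \tag{5}$$

Section 2 constructs an alternating method with factor $R$, and Section 3 constructs the faster rotating method. The lower bounds are proved in Section 4. Section 5 evaluates the factors, and Section 6 concludes.

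## 2 The accelerated inexact GSOR method

For $\varepsilon\le3-2\sqrt2$ the method is IGSOR with two auxiliary vectors per block. Each half-step needs one inner solve and one product with each of $W$ and $T$.

**The accelerated IGSOR iteration method** ($\varepsilon\le3-2\sqrt2$)

*Put $\tau=\dfrac{R-\varepsilon}{(1-\varepsilon)(1+R)}$, $\beta_1=(1-\tau)^2$, $\beta_2=\tau^2R$ and $\beta_3=2\tau(1-\tau)\sqrt R$. Starting from zero vectors, repeat the following two steps.*

1. *Solve*
$$Ws\approx\beta_1(f-Wx+Ty)-\beta_2(RW\hat x+T\hat y)+\beta_3(\sqrt R\,W\check x+\rho^{-1}T\check y),$$
*and set $x:=x+s$, $\hat x:=s+R^2\hat x$, $\check x:=s-R\check x$.*
2. *Solve*
$$Ws\approx\beta_1(g-Tx-Wy)-\beta_2(RW\hat y-T\hat x)+\beta_3(\sqrt R\,W\check y-\rho^{-1}T\check x),$$
*and set $y:=y+s$, $\hat y:=s+R^2\hat y$, $\check y:=s-R\check y$.*

This method and that of Section 3 both come from the next two lemmas. For a nonreal point $\zeta_j$ of the open unit disc, write $d_j(\zeta)=(1-\zeta_j\zeta)(1-\bar\zeta_j\zeta)$.

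**Lemma 1.** *Let $\zeta_0$ be nonreal with $R_0=|\zeta_0|^2<1$. Let $\Gamma=\Gamma_0I+\Gamma_1S$, where $\Gamma_0,\Gamma_1$ are real rational functions without poles in $|\zeta|<1$. Suppose that there is a scalar $\kappa$ such that, for every symmetric $S$ with $\|S\|\le1$,*
$$\Gamma(0)=\frac{R_0}{\varepsilon}I,\qquad \Gamma(\zeta_0)=\kappa(I+i\rho S),\qquad \|\Gamma(\zeta)^{-1}\|\le1\quad(|\zeta|<1).$$
*Then there is a real inexact method, given by a recurrence of fixed length, with $z_k=\sum_{j<k}\zeta_0^js_j$ and*
$$\|z^*-z_k\|\le CR_0^{k/2}\|z^*\|.$$
*The constant $C$ depends only on $\zeta_0$, $\kappa$ and $\rho$.*

*Proof.* Let $\phi=(\zeta-\zeta_0)(\zeta-\bar\zeta_0)/d_0$. This is a Blaschke product with $\phi(0)=R_0$. Choose real vectors $\xi_0,\xi_1\in\operatorname{span}\{f,g\}$ such that $\xi=(\xi_0+\xi_1\zeta)/d_0$ satisfies $\xi(\zeta_0)=\kappa b$. Since $\xi$ is a combination of the reproducing kernels at the zeros of $\phi$, it is orthogonal to $\phi H^2$.

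With $q=\sum q_j\zeta^j$ and $s=\sum s_j\zeta^j$, define the method by the identity of formal series
$$(1-\varepsilon^2)q=s+\varepsilon p,\qquad p=\frac{\xi-\Gamma s}{\phi}. \tag{6}$$
The rational function $I-\varepsilon\Gamma/\phi$ vanishes at $0$. Hence $q_j$ is a real combination of $f$, $g$ and the vectors $s_l,Ss_l$ with $l<j$, and it obeys a recurrence of fixed length. Expanding the squares and using (3) gives
$$\|s_j\|^2-\|p_j\|^2=(1-\varepsilon^2)\big(\|q_j\|^2-\varepsilon^{-2}\|q_j-s_j\|^2\big)\ge0.$$

Fix $k$. The answers with $j\ge k$ do not affect $z_k$, so we may take them to be $s_j=(1-\varepsilon^2)q_j$. Then $p_j=0$ for $j\ge k$, and $s=\Gamma^{-1}(\xi-\phi p)$ belongs to $H^2$. Moreover,
$$\|s\|_{H^2}^2\le\|\xi\|_{H^2}^2+\sum_{j<k}\|p_j\|^2\le\|\xi\|_{H^2}^2+\sum_{j<k}\|s_j\|^2 .$$
Thus $\sum_{j\ge k}\|s_j\|^2\le\|\xi\|_{H^2}^2$. Since $\phi(\zeta_0)=0$, we have $s(\zeta_0)=z^*$, and therefore
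$$\|z^*-z_k\|=\Big\|\sum_{j\ge k}\zeta_0^js_j\Big\|\le\frac{R_0^{k/2}}{\sqrt{1-R_0}}\,\|\xi\|_{H^2}.$$
Finally, $\|\xi\|_{H^2}$ is at most a constant times $\|b\|\le\sqrt{1+\rho^2}\,\|z^*\|$. □

**Lemma 2.** *Let $\zeta_0,\zeta_1$ be nonreal, with $|\zeta_0|^2=R_0<1$ and $|\zeta_1|^2=\varepsilon$, and put $c_j=J(\zeta_j)$. Let $\delta>0$ and $[\mu-\delta,\mu+\delta]\subset[-1,1]$. Let $m(c)$ be a real polynomial of degree at most two divided by $(c-c_1)(c-\bar c_1)$, with*
$$m(\mu\pm\delta)=\pm1,\qquad m(c_0)=i/\rho .$$
*Suppose that, for some $K>0$, the function*
$$H(\zeta)=\frac{R_0}{\varepsilon}\,\frac{(c-c_0)(c-\bar c_0)}{(c-c_1)(c-\bar c_1)}\,I+\frac{K\sigma(\zeta)}{(c-\mu)^2-\delta^2}\,\big(m(c)I-S\big),\qquad c=J(\zeta), \tag{7}$$
*has no pole at $\zeta_1$. Then $\Gamma=(d_1/d_0)^2H$ satisfies the hypotheses of Lemma 1.*

*Proof.* The function $H$ has real coefficients, so it has no pole at $\bar\zeta_1$ either. Also $H(0)=(R_0/\varepsilon)I$, and $H(\zeta_0)$ is a multiple of $(i/\rho)I-S=(i/\rho)(I+i\rho S)$.

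To prove the norm bound, replace $S$ by an eigenvalue $\lambda\in[-1,1]$. Partial fractions in $c$ give
$$H=H_0+\frac{K}{2\delta}\Big[\frac{(1-\lambda)\sigma}{c-\mu-\delta}+\frac{(1+\lambda)\sigma}{c-\mu+\delta}\Big],$$
where $H_0$ has no pole in the closed disc. The bracket has nonnegative real part in the disc, because
$$\frac{\sigma}{c-\cos\theta}=\frac12\sum_\pm\frac{1+e^{\pm i\theta}\zeta}{1-e^{\pm i\theta}\zeta}.$$
On the unit circle, $\sigma$ is imaginary, $c$ is real, and $|d_j|^2=4|\zeta_j|^2(c-c_j)(c-\bar c_j)$. Hence $\operatorname{Re}H_0=|d_0/d_1|^2$ there. Since $|d_0/d_1|^2$ is subharmonic, $\operatorname{Re}H\ge\operatorname{Re}H_0\ge|d_0/d_1|^2$ throughout the disc. Thus $|\Gamma|\ge1$. □

**Theorem 1.** *For all $\rho>0$ and $0<\varepsilon<1$, there is an alternating method with a recurrence of fixed length such that*
$$\|z^*-z_k\|_W\le C(\rho,\varepsilon)\,R^{k/2}\|z^*\|_W.$$
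*For $\varepsilon\le3-2\sqrt2$ it is the accelerated IGSOR method.*

*Proof.* In Lemma 2 take $\zeta_0=-i\sqrt R$ and $\zeta_1=-i\sqrt\varepsilon$, so that $c_0=iv$ and $c_1=iw$. Take $\mu=0$, $\delta=a$ and
$$m(c)=\Big(a+\frac{w^2}a\Big)\frac{c}{c^2+w^2}.$$
Then $m(\pm a)=\pm1$, and $m(iv)=i/\rho$ by (4). Since $\sigma(\zeta_1)=i\sqrt{1+w^2}$, the value of $(c^2+w^2)H$ at $\zeta_1$ is
$$\Big[\frac R\varepsilon(v^2-w^2)+\frac{Kw\sqrt{1+w^2}}a\Big]I.$$
It vanishes for a positive $K$, so the lemmas give the estimate.

Here $\Gamma_0$ and $\phi$ are even, $\Gamma_1$ is odd, and $\kappa$ is real. Hence $\xi_0$ is a multiple of $f$, $\xi_1$ is a multiple of $g$, and (6) is alternating.

Now let $a=1$. By (4) and (5),
$$2\varepsilon(1-\varepsilon^2)K=2(R-\varepsilon)(1-\varepsilon R)=\rho(1+\varepsilon)^2(1-R)\sqrt R.$$
With these relations, comparison of residues at the six simple poles gives the following identity, both sides of which vanish at infinity:
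$$\frac{\varepsilon\Gamma/\phi-\varepsilon^2I}{1-\varepsilon^2}
=(1-\tau)^2\frac{RI-\sqrt R\,\zeta T}{R+\zeta^2}+\tau^2\frac{I+\sqrt R\,\zeta T}{1+R\zeta^2}+2\tau(1-\tau)\frac{I-\zeta T/\rho}{1-\zeta^2}.$$
Call this function $\Psi$. Then (6) reads
$$q=s-\Psi s+(1-\tau)^2\frac{Rf-\sqrt R\,\zeta g}{R+\zeta^2}.$$
Multiply the coefficients of index $2j$ by $(-R)^j$, and those of index $2j+1$ by $-\sqrt R(-R)^j$. This preserves (3), and the three fractions become the three terms of the displayed method. □

## 3 The rotating GSOR method

In Theorem 1, successive corrections $\zeta_0^js_j$ differ in phase by a right angle. We now use a different angle. Assume $\varepsilon>3-2\sqrt2$, so that $w<1$.

**The rotating GSOR iteration method**

*Define $\eta,\chi\in(0,\pi/2)$ by $\cos\eta=(1-w^2)/2$ and $\cot\chi=\rho$. Put*
$$\mu=\frac{1-w^2}{1+w^2},\qquad\delta=\frac{2w^2}{1+w^2},\qquad c_1=\mu+\delta e^{i\eta},\qquad c_0=\mu+\delta\,\frac{\cos\eta+i\sin\eta\sin\chi}{1+\sin\eta\cos\chi}.$$
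*Let $\zeta_j$ be the preimage of $c_j$ under $J$ in the unit disc, and let $R_{\rm rot}=|\zeta_0|^2$. With $t=(c-\mu)/\delta$, put*
$$m=\frac{2t-(1+t^2)\cos\eta}{t^2-2t\cos\eta+1},\qquad K=\frac{2R_{\rm rot}\,w\delta}{\varepsilon\sqrt{1+w^2}}\cdot\frac{\sin\eta\cos\chi}{1+\sin\eta\cos\chi}.$$
*Starting from $z_0=0$, form $q_k$ by (6) with $\Gamma$ from Lemma 2, solve $Ws_k\approx q_k$, and set $z_{k+1}=z_k+\zeta_0^ks_k$.*

**Theorem 2.** *Let $\rho>0$ and $3-2\sqrt2<\varepsilon<1$. The rotating GSOR method satisfies*
$$\|z^*-z_k\|_W\le C(\rho,\varepsilon)\,R_{\rm rot}^{k/2}\|z^*\|_W,$$
*and $R_{\rm rot}<R$.*

*Proof.* We check the hypotheses of Lemma 2. We have $\mu+\delta=1$, and $\mu-\delta>-1$ because $w<1$. Further,
$$\operatorname{Re}c_1=1-w^2,\qquad(\operatorname{Im}c_1)^2=\frac{w^4(3-w^2)}{1+w^2}.$$
Hence $c_1=\sqrt{1+w^2}\cos\theta+iw\sin\theta$ for some $\theta$. It follows that $|\zeta_1|^2=\varepsilon$ and
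$$\sigma(\zeta_1)=w\cos\theta+i\sqrt{1+w^2}\sin\theta=\frac{\sqrt{1+w^2}}w\,\delta e^{i\eta}.$$
Clearly $m=\pm1$ at $t=\pm1$. The Möbius map $X=\tan(\eta/2)\,(1+t)/(1-t)$ preserves the upper half-plane, sends $c_1$ to $i$, and sends $c_0$ to $e^{i\chi}$. Since $m=(X^2-1)/(X^2+1)$, we get $m(c_0)=i\tan\chi=i/\rho$.

Put $\omega=\sin\eta\cos\chi$. Then
$$\delta^{-2}(c-c_0)(c-\bar c_0)=\frac{(t^2-2t\cos\eta+1)+\omega(t^2-1)}{1+\omega}.$$
The value of $(t^2-2t\cos\eta+1)H$ at $\zeta_1$ is therefore
$$ie^{i\eta}\sin\eta\,\Big[\frac{2R_{\rm rot}\,\omega}{\varepsilon(1+\omega)}-\frac{K\sqrt{1+w^2}}{w\delta}\Big]I=0.$$
This proves the estimate.

For the strict inequality, let $h=\rho+\sqrt{1+\rho^2}=\cot(\chi/2)$. Since $a=w$, (4) gives $v=w/h$. The map $X$ shows that the hyperbolic distance between $c_0$ and $c_1$ in the upper half-plane is $\log h$. For $u>0$,
$$\min_{x\in\mathbb R}\big(|c-x|^2-u^2(1-x^2)\big)=u^2\Big[\frac{(\operatorname{Re}c)^2}{1+u^2}+\frac{(\operatorname{Im}c)^2}{u^2}-1\Big], \tag{8}$$
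and the minimum is attained only at $x=\operatorname{Re}c/(1+u^2)$.

Suppose that $R_{\rm rot}\ge R$. Then $c_0$ lies on or inside the ellipse with minor semi-axis $v$. By (8), some real $x$ satisfies
$$h^2|c_0-x|^2\le w^2(1-x^2)\le|c_1-x|^2.$$
Because $|dc|/\operatorname{Im}c\ge|dc|/|c-x|$, the hyperbolic distance is at least $\log(|c_1-x|/|c_0-x|)$. Equality requires both points to lie vertically above $x$. As the distance is $\log h$, all these inequalities are equalities. Hence $\operatorname{Re}c_1=x=\operatorname{Re}c_1/(1+w^2)$, which contradicts $\operatorname{Re}c_1=1-w^2>0$. □

## 4 The lower bounds

All examples in this section have $W=I$. Thus (3) is also the Euclidean residual test, and a solve with a shifted matrix $W+\alpha I$, as used in [4], is a rescaled solve with $W$.

It suffices to construct the examples in a real Hilbert space. Indeed, for $k$ solves, transfer $f,g,s_0,Ts_0,\dots$ to $\mathbb R^{2k+4}$ by an isometry that is extended as these vectors appear. At the end, extend it to $\operatorname{Re}z^*$ and $\operatorname{Im}z^*$. Compress $T$ to the span of all these vectors and extend it by zero. The resulting symmetric matrix has norm at most $\rho$, reproduces every product the method has seen, and gives the same solution.

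**Theorem 3.** *For all $\rho>0$ and $0<\varepsilon<1$, every alternating method has worst-case relative error at least $R^k$ after $2k$ solves.*

*Proof.* Let $U$ be the forward shift on $\ell^2$, and let $L_j$ be the span of the first $j$ unit vectors. Put
$$F=(I-\varepsilon U)^{-1},\qquad G=\kappa(F^T-UF),\qquad\kappa=\frac{2\varepsilon\rho(a^2+w^2)}{(1+\varepsilon)a}.$$
The Toeplitz operator $F^T-UF$ has symbol $(1+\varepsilon)(1-\zeta)/|1-\varepsilon\zeta|^2$. With $|1-\zeta|=2c$, its modulus is $(1+\varepsilon)c/(2\varepsilon(c^2+w^2))$. On $[0,1]$ this is largest at $c=a$, so $\|G\|\le\rho$.

Let $x=(R^j)_{j\ge0}$ and $d=(\varepsilon^j)_{j\ge0}\in FL_1$. Summing geometric series gives
$$F^Tx=\frac{x}{1-\varepsilon R},\qquad Fx=\frac{Rx-\varepsilon d}{R-\varepsilon},\qquad UFx=\frac{x-d}{R-\varepsilon}.$$
By (4) and (5), $\kappa\big[(R-\varepsilon)^{-1}-(1-\varepsilon R)^{-1}\big]=R^{-1/2}$. Hence $x+\sqrt R\,Gx$ and $G^Tx-\sqrt R\,x$ are multiples of $d$.

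On $\ell^2\oplus\ell^2$ take
$$T=\begin{bmatrix}0&G\\G^T&0\end{bmatrix},\qquad z^*=(x;0)+i(0;-\sqrt R\,x).$$
Then $f$ is a multiple of $(d;0)$ and $g$ is a multiple of $(0;d)$. Answer each solve by applying $I-\varepsilon U$ to both components. This satisfies (3).

The spaces $L_j$, $GL_j$ and $G^TL_{j+1}$ all lie in $FL_{j+1}$. By induction, $\mathcal X\subset L_k\oplus0$ and $\mathcal Y\subset0\oplus L_k$ after $2k$ solves. The part of $z^*$ outside these coordinates has norm $R^k\|z^*\|$. □

The next theorem allows mixed right-hand sides and holds for every tolerance.

**Theorem 4.** *For all $\rho>0$ and $0<\varepsilon<1$,*
$$\mathcal E_k\ge R_-^{k/2},\qquad R_-=\frac{r^2+\varepsilon}{1+\varepsilon r^2}.$$

*Proof.* Work in $H^2$ with coefficients in $\mathbb R^2$. Let $U$ be multiplication by $\zeta$, let $S=(U+U^T)/2$, and let $b$ be the constant $(1,i)^T$. With $\gamma=-ir$ we have $1+i\rho J(\gamma)=0$, so $z^*$ is a multiple of $b/(1-\gamma\zeta)$.

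We construct $2\times2$ inner functions $\Theta_j$ with real coefficients, starting from $\Theta_0=I$, such that $P_j\subset\widehat P_j=(\Theta_jH^2)^\perp$. Since $S\zeta\Theta_jH^2\subset\Theta_jH^2$, every admissible $q_j$ lies in
$$(\zeta\Theta_jH^2)^\perp=\widehat P_j\oplus\Theta_j\mathbb R^2.$$
Write its second component as $\lambda\Theta_ju$ with $\|u\|=1$. Put
$$\Theta_{j+1}=\Theta_j\big(I+(\theta-1)uu^T\big),\qquad\theta(\zeta)=\frac{\varepsilon-\zeta^2}{1-\varepsilon\zeta^2},$$
and let $s_j$ be the orthogonal projection of $q_j$ onto $\widehat P_{j+1}$.

The distance from a vector to $(\Theta H^2)^\perp$ is the norm of its image under the adjoint of multiplication by $\Theta$. For $|t|<1$, this adjoint sends $c/(1-t\zeta)$ to $\Theta(t)^Tc/(1-t\zeta)$. Taking $t=0$ gives $\|q_j-s_j\|=|\lambda\theta(0)|\le\varepsilon\|q_j\|$, so (3) holds. Taking $t=\gamma$ shows that the relative error after $k$ solves is at least $\|\Theta_k(\gamma)^Tb\|/\sqrt2$.

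Now $\theta(\gamma)=R_-$, so $\Theta_k(\gamma)$ is a real matrix with determinant $R_-^k$. Therefore
$$\|\Theta_k(\gamma)^Tb\|^2=\|\Theta_k(\gamma)\|_F^2\ge2R_-^k.\qquad\square$$

The numbers $R_-$ and $R$ already differ at first order in $\varepsilon$. To close the gap, we let the matrix respond to the method as well.

**Theorem 5.** *For every $\rho>0$ there are $\varepsilon_0>0$ and $c>0$ such that*
$$\mathcal E_k\ge c\,R^{k/2}\qquad\text{for all }0<\varepsilon\le\varepsilon_0\text{ and all }k.$$

*Proof.* Each choice of the method will be described by one angle, with angle zero corresponding to alternation. We show that nonzero angles can only increase the reduced right-hand side that remains to be solved for. Constants depend only on $\rho$.

Put $\gamma=-ir$ and $\tilde\varepsilon=\sqrt{1-\varepsilon^2}$. Let $D$ be the root near $1/\sqrt2$ of
$$D+\varepsilon/D=(1+\varepsilon)/\sqrt2,$$
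and let $y=(1-D^2)/\tilde\varepsilon^2$. Both are smooth in $\varepsilon$ near $0$, and $y=1/2$ at $\varepsilon=0$.

*Step 1: the construction.* After $j$ solves we have a space $\widehat P_j\oplus E_j$ with $P_j\subset\widehat P_j$ and $E_j=\mathbb R^2$. On it we have symmetric matrices $Q_l,\Sigma_l$, for $-1\le l<j$, such that
$$-Q_l\preceq\Sigma_l\preceq Q_l,\qquad\sum_{l<j}Q_l=I\oplus Y_j. \tag{9}$$
Matrices are extended by zero when the space is enlarged. The final matrix is $S=\sum_{l<k}\Sigma_l$. Each $\Sigma_l$ with $l\ge j$ will vanish on $\widehat P_j$. Hence $S$ is already determined on $\widehat P_j$ after $j$ solves, and $q_j\in\widehat P_j\oplus E_j$.

Start with $\widehat P_0=\mathbb R$, with $b=e_1\in E_0$, and with $Q_{-1}=\operatorname{diag}(1,\frac12,0)$. Let the only nonzero entries of $\Sigma_{-1}$ be $\sqrt{r/(2\rho)}\le\frac12$ in positions $(1,2)$ and $(2,1)$. Then (9) holds.

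The $E_j$-component of $q_j$ is a multiple of $u=(\cos\alpha,\sin\alpha)^T$ for some $\alpha=\alpha_j\in[-\pi/2,\pi/2]$. Put $u^\perp=(-\sin\alpha,\cos\alpha)^T$. Embed $E_j$ in a new space $N_j\oplus E_{j+1}=\mathbb R^2\oplus\mathbb R^2$ by the isometry $V=(C;B)$, with $2\times2$ blocks $C$ and $B$, defined by
$$Vu=(\tilde\varepsilon,0;\,0,-\varepsilon),\qquad Vu^\perp=\big(0,\sin\tfrac\alpha2;\,\cos\tfrac\alpha2,0\big).$$
Set $\widehat P_{j+1}=\widehat P_j\oplus N_j$, and let $s_j$ be the projection of $q_j$ onto $\widehat P_{j+1}$. Then (3) holds.

With $Y=Y_j$, define
$$\widehat Y=BYB^T+BYC^T(I-CYC^T)^{-1}CYB^T,\qquad\widehat Q=(I\oplus\widehat Y)-VYV^T.$$
If $Y\prec I$, then $\widehat Q\succeq0$, since its leading block is positive definite and the Schur complement is zero. Put
$$p=(Ce_1;0),\qquad g_1=\frac{\widehat Qp}{(p^T\widehat Qp)^{1/2}},\qquad h=(y-\widehat Y_{11})^{1/2},\qquad g_2=(0;he_1).$$
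With $t=\sin\alpha\cos(\alpha/2)$, set
$$Y_{j+1}=\widehat Y+h^2e_1e_1^T,\qquad Q_j=\widehat Q+g_2g_2^T,$$
$$\Sigma_j=\frac{2t}{1+t^2}(g_1g_1^T-g_2g_2^T)+\frac{1-t^2}{1+t^2}(g_1g_2^T+g_2g_1^T).$$
The squares of the two coefficients add up to $1$, and $g_1g_1^T\preceq\widehat Q$. Hence $\pm\Sigma_j\preceq g_1g_1^T+g_2g_2^T\preceq Q_j$, and (9) persists. Step 3 shows that these formulas are well defined and that $Y_j\prec I$. Then (9) gives $\|S\|\le1$.

*Step 2: the error.* Eliminate the unknowns in $\widehat P_j$ from the system with matrix $\sum_{l<j}(Q_l+i\rho\Sigma_l)$ and right-hand side $b$. This leaves a complex symmetric matrix $Z_j$ on $E_j$ and a right-hand side $b_j\in\mathbb C^2$. Partition $\mathcal K=Q_j+i\rho\Sigma_j+VZ_jV^T$ into $2\times2$ blocks. Then
$$Z_{j+1}=\mathcal K_{22}-\mathcal K_{21}\mathcal K_{11}^{-1}\mathcal K_{12},\qquad b_{j+1}=\mathcal Tb_j,\qquad\mathcal T=B-\mathcal K_{21}\mathcal K_{11}^{-1}C.$$
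Write $b_j=\pi_j(1,\nu_j)^T$ and $X_j=(Y_j,Z_j,\nu_j)$. The recursion takes the form
$$X_{j+1}=\Phi(X_j,\alpha_j,\varepsilon),\qquad\pi_{j+1}=G(X_j,\alpha_j,\varepsilon)\,\pi_j.$$
It starts from $\pi_0=1$ and
$$X_0=\Big(\operatorname{diag}\big(\tfrac12,0\big),\ \operatorname{diag}\big(\tfrac{1+\rho r}2,0\big),\ 0\Big).$$
By (9), the $E_k$-component of $z^*$ is $(Z_k+I-Y_k)^{-1}b_k$, whereas $z_k$ has no such component. Also $\|z^*\|\le1$. So, provided that $X_k$ stays bounded, the relative error is at least a constant times $|\pi_k|$.

*Step 3: the limit $\varepsilon=0$.* Take $\varepsilon=0$ and $X=X_0$. Then $Be_1=-te_1$ and $\|Ce_1\|=\tilde t:=\sqrt{1-t^2}$, which is bounded away from zero. The direction of $N_j$ orthogonal to $p$ decouples, and $\mathcal K$ is the identity on it. In the basis $p/\tilde t$, $(0;e_1)$ we have
$$g_1=\frac{(1+t^2,\ t\tilde t)^T}{\sqrt{2(1+t^2)}},\qquad g_2=\frac{(0,\ \tilde t)^T}{\sqrt{2(1+t^2)}},\qquad\Sigma_j=\begin{bmatrix}t&\tilde t/2\\ \tilde t/2&0\end{bmatrix}.$$
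Using $\rho r=i\rho\gamma$ and $1+i\rho J(\gamma)=0$, we obtain
$$\mathcal K=\begin{bmatrix}0&0\\0&\frac12\end{bmatrix}+\frac{i\rho}2\begin{bmatrix}-(1-t\gamma)^2/\gamma&\tilde t(1-t\gamma)\\ \tilde t(1-t\gamma)&\gamma t^2\end{bmatrix}.$$
Elimination now gives, for every $\alpha$,
$$\Phi(X_0,\alpha,0)=X_0,\qquad G(X_0,\alpha,0)=\frac{\gamma-t}{1-t\gamma},\qquad|G|^2=\frac{r^2+t^2}{1+r^2t^2}. \tag{10}$$
No pivot, denominator or radicand vanishes. Hence $\Phi$ and $\ell=\log|G|$ are smooth near the compact set $\{X_0\}\times[-\pi/2,\pi/2]\times\{0\}$. Since $|t|\ge\sqrt2|\alpha|/\pi$ and $r<1$, there is $c'>0$ with
$$\ell(X_0,\alpha,0)-\ell(X_0,0,0)\ge c'\alpha^2. \tag{11}$$

When $\varepsilon=0$, the second row of $B$ vanishes. So, for every $X$ near $X_0$, the state $\Phi(X,\alpha,0)$ differs from $X_0$ only in the entry $Z_{11}$. A variation $dZ$ changes the Schur complement by $\mathcal T\,dZ\,\mathcal T^T$. At $X_0$, the derivative of the new $Z_{11}$ with respect to the old one is therefore $G^2$, whose modulus is uniformly below $1$ by (10).

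Give the other coordinates of $X$ a sufficiently large weight in the norm. Then $\|\Phi_X\|\le\vartheta<1$ on a ball around $X_0$, for all $\alpha$ and all small $\varepsilon$. Thus $\|X_{j+1}-X_0\|\le\vartheta\|X_j-X_0\|+O(\varepsilon)$, and
$$X_j=X_0+O(\varepsilon) \tag{12}$$
uniformly in $j$ and in the angles. This justifies Steps 1 and 2.

*Step 4: nonzero angles do not help.* For $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{k-1})$ put
$$L(\boldsymbol\alpha)=\log|\pi_k|=\sum_{j<k}\ell(X_j,\alpha_j,\varepsilon).$$
We first show that $L$ is even. Let $M=\operatorname{diag}(1,-1)$ and $\widetilde M=I\oplus(-M)$, so that $V(-\alpha)M=\widetilde MV(\alpha)$. Make the substitution
$$(Y,Z,\nu,\alpha)\mapsto(MYM,\ M\bar ZM,\ -\bar\nu,\ -\alpha).$$
It replaces $t,g_1,g_2$ by $-t,\widetilde Mg_1,-\widetilde Mg_2$. Hence it replaces $\Sigma_j$ by $-\widetilde M\Sigma_j\widetilde M$, $\mathcal K$ by $\widetilde M\bar{\mathcal K}\widetilde M$, and $\mathcal T$ by $-M\bar{\mathcal T}M$. The new state undergoes the same substitution, and $G$ becomes $-\bar G$. As $X_0$ is unchanged, $L(-\boldsymbol\alpha)=L(\boldsymbol\alpha)$.

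Now consider the angles $\lambda\boldsymbol\alpha$ for $0\le\lambda\le1$, and denote $d/d\lambda$ by a dot. We have $\dot X_0=\ddot X_0=0$ and
$$\dot X_{j+1}=\Phi_X\dot X_j+\Phi_\alpha\alpha_j,$$
$$\ddot X_{j+1}=\Phi_X\ddot X_j+\Phi_{XX}[\dot X_j,\dot X_j]+2\Phi_{X\alpha}\dot X_j\alpha_j+\Phi_{\alpha\alpha}\alpha_j^2 .$$
By (10) and (12), both $\Phi_\alpha$ and $\Phi_{\alpha\alpha}$ are $O(\varepsilon)$ along the trajectory. Since $\|\Phi_X\|\le\vartheta$, Young's convolution inequality gives, uniformly in $k$,
$$\sum_j\|\dot X_j\|^2=O(\varepsilon^2\|\boldsymbol\alpha\|_2^2),\qquad\sum_j\|\ddot X_j\|=O(\varepsilon\|\boldsymbol\alpha\|_2^2).$$
The chain rule, the Cauchy–Schwarz inequality and (12) then yield
$$\frac{d^2}{d\lambda^2}L(\lambda\boldsymbol\alpha)=\sum_j\ell_{\alpha\alpha}(X_0,\lambda\alpha_j,0)\,\alpha_j^2+O(\varepsilon\|\boldsymbol\alpha\|_2^2).$$
Both $L$ and $\ell(X_0,\cdot,0)$ are even, so their first derivatives vanish at zero. Integrating twice and using (11), we find
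$$L(\boldsymbol\alpha)-L(0)\ge\big(c'-O(\varepsilon)\big)\|\boldsymbol\alpha\|_2^2\ge0 \tag{13}$$
for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of $k$.

*Step 5: the rate for zero angles.* If all angles vanish, $X_j$ converges geometrically to a fixed point $(Y,Z,\nu)$. Hence
$$L(0)=k\log|\gamma_*|+O(1),$$
where $\gamma_*=\gamma+O(\varepsilon)$ is the value of $G$ at that point. It is an eigenvalue of $\mathcal T$. At the fixed point, the formulas of Step 1 give
$$Y=\operatorname{diag}(y,\varepsilon^2y/D^2),\qquad g_1=(D,0;\,0,\varepsilon\tilde\varepsilon y/D),\qquad\Sigma=g_1g_2^T+g_2g_1^T,$$
$$Q=(I\oplus Y)-VYV^T,\qquad\tilde\varepsilon^2h^2=(1-D^2)(1-\varepsilon^2/D^2)=\tfrac12(1+\varepsilon)^2.$$
Put $\psi(\zeta)=(1+\varepsilon\zeta^2,0;\,\tilde\varepsilon\zeta,\tilde\varepsilon\zeta^2)$. Its last two entries form the vector $\zeta V^T\psi(\zeta)$. Also $g_1^T\psi=D+\varepsilon\zeta^2/D$ and $g_2^T\psi=\tilde\varepsilon h\zeta$. It follows that
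$$\begin{aligned}\psi(\zeta)^T(Q+i\rho\Sigma)\psi(1/\zeta)&=(1+\varepsilon\zeta^2)(1+\varepsilon\zeta^{-2})+i\rho(1+\varepsilon)^2J(\zeta)\\&=4\varepsilon\big[J(\zeta)^2+w^2+i\rho(1+w^2)J(\zeta)\big].\end{aligned} \tag{14}$$

Choose $\xi\ne0$ with $\mathcal T^T\xi=\gamma_*\xi$, and let $\hat\xi=(-\mathcal K_{11}^{-1}\mathcal K_{12}\xi;\ \xi)$. Then
$$V^T\hat\xi=\gamma_*\xi,\qquad(Q+i\rho\Sigma)\hat\xi=(0;Z\xi)-\gamma_*VZ\xi.$$
The second coordinate decouples when $\alpha=0$, so the second entry of $\hat\xi$ is zero. The first equation then forces $\hat\xi$ to be a multiple of $\psi(1/\gamma_*)$. The right-hand side of the second equation is annihilated by $\psi(\gamma_*)^T$. Therefore (14) vanishes at $\gamma_*$.

For small $\varepsilon$ we have $a=1$. By (4), the roots of the bracket in (14) are then $J=iv$ and $J=-iw^2/v$. Since $J(\gamma_*)$ is close to $J(\gamma)=i/\rho$, it equals $iv$, and so $\gamma_*=-i\sqrt R$. By (13), $|\pi_k|$ is at least a constant times $R^{k/2}$. Step 2 completes the proof. □

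Theorems 1–5, together with an expansion of (4), give the following statement.

**Corollary 1.** *Let $\rho>0$ and $0<\varepsilon<1$. Then $R_-\le R_*\le R_{\rm alt}=R$. If $\varepsilon>3-2\sqrt2$, then $R_*\le R_{\rm rot}<R_{\rm alt}$. If $\varepsilon\le\varepsilon_0(\rho)$, then*
$$R_*=R_{\rm alt}=r^2+2(1-r^4)\varepsilon+O(\varepsilon^2).$$

## 5 Numerical examples

The numbers below are evaluations of closed formulas. We take $\rho=1$, the value obtained with the preconditioner used in [4].

**Example 1.** The experiments in [4] use $\beta=0.828$ and an inner tolerance of $10^{-2}$. Let the preconditioned system be the scalar one with $W=T=1$, and let each inner solve return $1.01$ times the exact answer. IGSOR then becomes GSOR with $\beta'=0.83628$. Its iteration matrix has trace $2(1-\beta')-\beta'^2$ and determinant $(1-\beta')^2$, so its spectral radius is about $0.274$. At the same tolerance, the accelerated method guarantees the factor $0.191$, and no real inexact method can guarantee less than $0.181$.

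**Example 2.** Table 1 compares the factors for several tolerances. For $\varepsilon=0.5$, the rotating method turns by about $34^\circ$ per solve instead of $90^\circ$.

Table 1: Convergence factors per two inner solves for $\rho=1$.

| $\varepsilon$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| Lower bound $R_-$ for all real inexact methods | 0.181 | 0.267 | 0.619 | 0.928 |
| Rotating method, $R_{\rm rot}$ | – | – | 0.736 | 0.955 |
| Best alternating method, $R$ | 0.191 | 0.341 | 0.747 | 0.957 |

## 6 Conclusion

Under the tolerance (3), the best worst-case factor among methods that alternate as IGSOR does is the number $R$ in (4). For sufficiently small tolerances, $R$ is optimal among all real inexact methods, and IGSOR with four additional vectors attains it. For every tolerance above $3-2\sqrt2$, rotating the corrections is strictly better than alternating them.

We have not determined whether $R_*=R$ on the whole interval $0<\varepsilon\le3-2\sqrt2$. In particular, we do not claim this equality at $\varepsilon=10^{-2}$. The exact value of $R_*$ for larger tolerances also remains open.
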